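# A Short Regret Analysis of Sequential Bayesian Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that finds items by asking questions can save questions by learning what its user tends to look for. Wen et al. (2013) proposed two algorithms for this task, SBS\* and its greedy version SBS, and gave explicit $O(\sqrt{\tau\ln\tau})$ bounds on their regret after $\tau$ searches. We give a short, self-contained proof of both bounds, with the same or better constants. The proof tracks one quantity, the total amount by which the user's preferences are underestimated, and bounds its mean by a variance. It uses neither concentration inequalities nor adaptive submodularity.

## 1. Introduction

People who browse a catalog of movies or music often return to the same kinds of items. A system that guides them by yes-or-no questions should therefore adapt its questions to their earlier searches. *Sequential Bayesian search* (Wen et al., 2013) does so by counting past targets and building a new decision tree before each search. Algorithm SBS\* builds an optimal tree, and Algorithm SBS builds a greedy one.

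The main results of Wen et al. are regret bounds for these algorithms, their Theorems 1 and 2. Their proofs, as outlined in their Section 5, have three ingredients. First, Hoeffding's inequality shows that all estimated preferences are accurate outside a failure event, which is paid for separately. Second, each algorithm has its own nonlinear perturbation bound, which is linearized beyond its own sample threshold. Third, the analysis of SBS imports an approximation theorem from adaptive submodularity, whose published proof was later found to be flawed.

In this work, we show that the estimates need not be accurate simultaneously. Underestimating an item has only an *additive* cost, both when we compare true and estimated costs and inside the analysis of the greedy tree. One random variable, the *shortfall*, pays in both places. Our comparisons hold for every sample, so we can simply take expectations. The only probabilistic facts we use are the mean and variance of a binomial distribution.

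Section 2 fixes notation and Section 3 reviews earlier work. Section 4 recalls the algorithms and the bounds to be proved. Section 5 contains all proofs, and Section 6 concludes.

## 2. Problem Setup and Notation

Let $\mathcal I=\{1,\dots,M\}$ be a set of $M\ge2$ *items*, and let $\mathcal Q$ be a pool of *questions* $q:\mathcal I\to\{0,1\}$ such that any two items differ on some question. A *policy* $T$ is a decision tree that asks questions until the target item is determined. We identify each node with its *version space*, the set of items consistent with the answers so far. The number of questions that $T$ asks on target $i$ is $N(T,i)$. For a distribution $w$ on $\mathcal I$, we write
$$
w(S)=\sum_{i\in S}w(i),\qquad c_w(T)=\sum_{i\in\mathcal I}w(i)N(T,i).
$$

A policy is *optimal* for $w$ if it minimizes $c_w$. It is *greedy* for $w$ if at every internal node $S$ it asks a question whose parts $S^0,S^1$ minimize $|w(S^0)-w(S^1)|$. Ties may be broken arbitrarily.

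The user's preferences are a fixed distribution $\pi^*$ with $p=\min_i\pi^*(i)>0$. We fix an optimal policy $T^*$ for $\pi^*$ and put
$$
N^*=c_{\pi^*}(T^*)\ge1,\qquad C=\ln(e/p)\ge1+\ln2,\qquad x_+=\max\{x,0\}.
$$

A policy is *proper* if each of its questions splits the current version space into two nonempty parts. When all weights are positive, optimal and greedy policies are proper: a question that does not split can be deleted at a strict saving, and it is less balanced than any question that does. A proper policy never repeats a question and discards an item at every step. Hence it satisfies
$$
N(T,i)\le|\mathcal Q|\qquad\text{and}\qquad N(T,i)\le M\le 1/p. \tag{1}
$$

## 3. Related Work

The greedy policy is known as *generalized binary search*. Wen et al. (2013) rely on the statement of Golovin & Krause (2011) that its cost is within a factor $\ln(e/p)$ of optimal when $\pi^*$ is known. Nan & Saligrama (2017) found an error in the proof of the underlying theorem on adaptive submodular cover. Harris & Nagarajan (2024) showed that the leading constant 1 fails for that general problem.

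The exact factor matters here, because a larger one leaves a term linear in $\tau$ in the regret bound. The analyses of Dasgupta (2005), Guillory & Bilmes (2009), Li et al. (2019), and Al-Thani et al. (2022) do not give this factor on all instances. The recent simple analysis of Szyfelbein (2026) concerns a different algorithm.

Adler & Heeringa (2012) obtained the factor $1+\ln M$ for uniform preferences by charging the cost of the greedy tree to pairs of items. The charging argument in our Lemma 2 is theirs, written with weights. We add the observation that items below a threshold contribute an additive error and do not affect the factor. This is related to rounding up small probabilities (Kosaraju et al., 1999; Guillory & Bilmes, 2009), where a depth bound such as (1) also pays for the change. Rounding alters the algorithm, while our threshold appears only in the analysis.

Cuong et al. (2016) bound the cost of searching with a misspecified distribution by an additive $\ell_1$ error. Their bound for the greedy policy also relies on Golovin & Krause (2011), and its factor depends on the smallest estimated probability. Lemma 2 avoids both dependencies.

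## 4. Sequential Bayesian Search

The user searches in episodes $t=0,1,\dots$, with targets drawn i.i.d. from $\pi^*$. The system starts from a Dirichlet prior with parameters $\alpha(i)>0$, whose sum is $\alpha_0$. If item $i$ was the target $n_t(i)$ times before episode $t$, the posterior mean is
$$
\pi_t^*(i)=\frac{\alpha(i)+n_t(i)}{\alpha_0+t}. \tag{2}
$$
In episode $t$, SBS\* follows an optimal policy $T_t^*$ for $\pi_t^*$, and SBS follows a greedy policy $T_t^{\mathrm g}$ for $\pi_t^*$. Both are proper.

**Definition 1.** *The cumulative regret of* SBS\* *and the $C$-scaled cumulative regret of* SBS *are*
$$
\mathbf{Reg}^*(\tau)=\sum_{t=0}^{\tau}\big(\mathbb E[c_{\pi^*}(T_t^*)]-N^*\big),\qquad
\mathbf{Reg}(\tau,C)=\sum_{t=0}^{\tau}\big(\mathbb E[c_{\pi^*}(T_t^{\mathrm g})]-CN^*\big).
$$

Let $g(t)=\sqrt{t\ln t}$ and $\beta=\max_i|\alpha(i)-\alpha_0\pi^*(i)|$. The threshold $\tau_E$ is the least integer $t\ge4$ such that
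$$
\sqrt{\frac{\ln t}{t}}\le\frac p6\qquad\text{and}\qquad \frac43\beta\le g(t). \tag{3}
$$
The threshold $\tau_G$ is defined in the same way with $0.0689\,p/C$ in place of $p/6$, so $\tau_G\ge\tau_E$.

Theorems 1 and 2 of Wen et al. (2013) state that, for $\tau\ge\tau_E$ and $\tau\ge\tau_G$ respectively,
$$
\mathbf{Reg}^*(\tau)\le|\mathcal Q|\tau_E+\frac{2M|\mathcal Q|}{\tau_E-1}+\frac{12N^*}{p}\big[g(\tau)-g(\tau_E-1)\big], \tag{4}
$$
$$
\mathbf{Reg}(\tau,C)\le|\mathcal Q|\tau_G+\frac{2M|\mathcal Q|}{\tau_G-1}+\frac{40\,CN^*}{p}\big[g(\tau)-g(\tau_G-1)\big]. \tag{5}
$$
Below the thresholds, they bound each regret by $|\mathcal Q|(\tau+1)$. That part is immediate from (1), so it remains to prove (4) and (5).

## 5. Analysis

Fix an episode $t\ge\tau_E$, and write $w=\pi_t^*$ and $\delta=\frac1p\sqrt{\ln(t)/t}$. Both conditions in (3) hold at $t$, because $\ln(t)/t$ decreases and $g$ increases for $t\ge4$. Therefore
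$$
\delta\le\frac16,\qquad \frac\beta t\le\frac34\,\delta p,\qquad \frac1t\le(\delta p)^2. \tag{6}
$$

**Definition 2.** *The **shortfall** of the estimate $w$ is*
$$
\Delta=\frac1p\sum_{i\in\mathcal I}d(i),\qquad\text{where}\quad d(i)=\big((1-\delta)\pi^*(i)-w(i)\big)_+ .
$$

Multiply the inequality $(1-\delta)\pi^*(i)\le w(i)+d(i)$ by $N(T,i)$, sum over $i$, and use (1). For every sample and every proper policy $T$, we get
$$
(1-\delta)\,c_{\pi^*}(T)\le c_w(T)+\Delta. \tag{7}
$$
In particular, $T$ may depend on the sample. The next lemma is the only probabilistic step.

**Lemma 1.** *Under (6), we have $\mathbb E[c_w(T^*)]\le(1+\delta)N^*$ and $\mathbb E[\Delta]\le\delta$.*

*Proof.* Let $\bar w=\mathbb E[w]$. The count $n_t(i)$ is binomial with parameters $t$ and $\pi^*(i)$, so (2) and (6) give
$$
|\bar w(i)-\pi^*(i)|\le\frac\beta t\le\frac34\,\delta p,\qquad \operatorname{Var}w(i)\le\frac{\pi^*(i)}t .
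$$
Thus $\bar w(i)\le(1+\delta)\pi^*(i)$, which proves the first claim.

Likewise, $(1-\delta)\pi^*(i)\le\bar w(i)-\delta p/4$. For $a>0$, expanding $(x-a/2)^2\ge0$ shows that $(x-a/4)_+\le x^2/a$. With $x=\bar w(i)-w(i)$ and $a=\delta p$, we obtain $\mathbb E[d(i)]\le\operatorname{Var}w(i)/(\delta p)$. Hence $\mathbb E[\Delta]\le1/(t\delta p^2)\le\delta$. □

### 5.1. Analysis of Algorithm SBS\*

Our first theorem is (4) without its middle term.

**Theorem 1.** *For all $\tau\ge\tau_E$,*
$$
\mathbf{Reg}^*(\tau)\le|\mathcal Q|\tau_E+\frac{12N^*}{p}\big[g(\tau)-g(\tau_E-1)\big].
$$

*Proof.* Let $t\ge\tau_E$. By optimality, $c_w(T_t^*)\le c_w(T^*)$. So (7), Lemma 1, and $N^*\ge1$ give
$$
\mathbb E[c_{\pi^*}(T_t^*)]\le\frac{1+2\delta}{1-\delta}\,N^*\le(1+6\delta)N^*.
$$
The regret in episode $t$ is therefore at most $6\delta N^*$. These bounds telescope, because
$$
\delta p=\sqrt{\frac{\ln t}{t}}\le2\sqrt{\ln t}\,\big(\sqrt t-\sqrt{t-1}\big)\le2\big[g(t)-g(t-1)\big]. \tag{8}
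$$
Each of the first $\tau_E$ episodes contributes at most $|\mathcal Q|$. □

### 5.2. Analysis of Algorithm SBS

The proof above used optimality only through $c_w(T_t^*)\le c_w(T^*)$. For a greedy policy, the following lemma takes the place of that inequality. Its error term is again a shortfall.

**Lemma 2.** *Let $G$ be greedy for a positive distribution $w$, let $T$ be a proper policy, and let $0<\theta\le1$. Then*
$$
c_w(G)\le\ln(e/\theta)\,c_w(T)+\frac1\theta\sum_{j\in\mathcal I}\big(\theta-w(j)\big)_+ .
$$

*Proof.* Define the *price* of splitting a set $S$ into nonempty parts $S^0,S^1$ as
$$
\frac1{w(S^0)}+\frac1{w(S^1)}=\frac{w(S)}{w(S^0)\,w(S^1)}.
$$
A greedy question has the lowest price among all questions that split $S$.

For $i\ne j$, let $S_{ij}=S_{ji}$ be the node at which $G$ separates $i$ from $j$, and let $r_{ij}$ be the price of its split. The terms $w(i)w(j)r_{ij}$ of the pairs $\{i,j\}$ separated at a node $S$ add up to $w(S)$. Since $c_w(G)$ is the sum of $w(S)$ over the internal nodes of $G$,
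$$
c_w(G)=\sum_{i<j}w(i)w(j)\,r_{ij}.
$$

Now consider the node at which $T$ separates $i$ from $j$. Let $B_{ij}$ be its child that contains $j$, so that $B_{ji}$ is its child that contains $i$. The question at this node also splits $S_{ij}$, with $S_{ij}\cap B_{ij}$ on one side and $S_{ji}\cap B_{ji}$ on the other. By greediness,
$$
r_{ij}\le\frac1{w(S_{ij}\cap B_{ij})}+\frac1{w(S_{ji}\cap B_{ji})},
$$
and hence
$$
c_w(G)\le\sum_i w(i)\sum_{j\ne i}\frac{w(j)}{w(S_{ij}\cap B_{ij})}. \tag{9}
$$

Fix $i$. The sets $B_{ij}$ partition $\mathcal I\setminus\{i\}$ into $N(T,i)$ blocks, one for each question that $T$ asks on target $i$. List the items of one block as $j_1,\dots,j_m$, from last to first in the order in which $G$ discards them on target $i$, with ties broken arbitrarily. Put $W_k=w(j_1)+\dots+w(j_k)$ and $W_0=0$.

The items $j_1,\dots,j_k$ all lie in $S_{ij_k}$. So the term of $j_k$ in the inner sum of (9) is at most
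$$
\frac{w(j_k)}{W_k}\le\frac{W_k-W_{k-1}}{\max\{W_k,\theta\}}+\frac{(\theta-w(j_k))_+}{\theta}.
$$
This inequality is clear if $W_k\ge\theta$. Otherwise its right side equals 1, and its left side is at most 1.

Over the block, the first terms on the right form a lower Riemann sum, and so add up to at most
$$
\int_0^1\frac{dx}{\max\{x,\theta\}}=\ln(e/\theta).
$$
Since the blocks are disjoint, the inner sum in (9) is at most $\ln(e/\theta)N(T,i)+\frac1\theta\sum_j(\theta-w(j))_+$. Averaging over $i\sim w$ proves the lemma. □

**Theorem 2.** *For all integers $\tau\ge s\ge\tau_E$,*
$$
\mathbf{Reg}(\tau,C)\le|\mathcal Q|\,s+\frac{12\,CN^*}{p}\big[g(\tau)-g(s-1)\big].
$$

*Proof.* Let $t\ge s$, and apply Lemma 2 with $T=T^*$ and $\theta=(1-\delta)p$. We have $(\theta-w(j))_+\le d(j)$. Since $\delta\le1/6$, we also have $1/\theta\le1.2/p$ and $\ln(e/\theta)\le C+\frac{\delta}{1-\delta}\le C+1.2\delta$. Thus
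$$
c_w(T_t^{\mathrm g})\le(C+1.2\delta)\,c_w(T^*)+1.2\Delta .
$$
By (7) and Lemma 1,
$$
\begin{aligned}
(1-\delta)\,\mathbb E[c_{\pi^*}(T_t^{\mathrm g})]
&\le(C+1.2\delta)(1+\delta)N^*+2.2\delta\\
&\le(1+\delta)CN^*+3.6\,\delta N^*\\
&\le(1+4\delta)CN^*,
\end{aligned}
$$
where we used $1.2(1+\delta)\le1.4$, $N^*\ge1$, and $C\ge1.2$.

For $\delta\le1/6$, we have $\frac{1+4\delta}{1-\delta}\le1+6\delta$. The scaled regret in episode $t$ is therefore at most $6\delta CN^*$. Sum over $s\le t\le\tau$ using (8), and bound each of the first $s$ episodes by $|\mathcal Q|$. □

The choice $s=\tau_G$ gives (5) without its middle term and with 12 in place of 40. The choice $s=\tau_E$ shows that the greedy algorithm does not need a threshold of its own.

## 6. Conclusions and Discussion

We proved both regret theorems of Wen et al. (2013) from one variance estimate and one charging argument, with no appeal to outside results. The term proportional to $M|\mathcal Q|$ disappears because there is no failure event to pay for. With $w=\pi^*$ and $\theta=p$, Lemma 2 is the $\ln(e/p)$ guarantee that Wen et al. quote. So that guarantee, like their bound for SBS, is true despite the flaw in the general theorem from which it was derived.

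The argument also removes the logarithm in $\tau$. Our per-episode bounds used only (6), and $\delta=1/(p\sqrt t)$ satisfies (6) for all $t\ge t_0=\lceil\max\{6/p,\,4\beta/3\}^2\rceil$. Since $\sum_{t=1}^{\tau}t^{-1/2}\le2\sqrt\tau$, for every $\tau$ we obtain
$$
\mathbf{Reg}^*(\tau)\le|\mathcal Q|\,t_0+\frac{12N^*}{p}\sqrt\tau,\qquad
\mathbf{Reg}(\tau,C)\le|\mathcal Q|\,t_0+\frac{12\,CN^*}{p}\sqrt\tau .
$$
We do not address the practical $O(1)$ regret bounds that Wen et al. leave open.

## References

Adler, Micah and Heeringa, Brent. Approximating optimal binary decision trees. *Algorithmica*, 62:1112–1121, 2012. Preliminary version: UMass Technical Report 05-25, 2005.

Al-Thani, Hessa, Cui, Yubing, and Nagarajan, Viswanath. Minimum cost adaptive submodular cover. arXiv:2208.08351, 2022.

Cuong, Nguyen Viet, Ye, Nan, and Lee, Wee Sun. Robustness of Bayesian pool-based active learning against prior misspecification. In *AAAI Conference on Artificial Intelligence*, 2016. arXiv:1603.09050.

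Dasgupta, Sanjoy. Analysis of a greedy active learning strategy. In *Advances in Neural Information Processing Systems 17*, pp. 337–344, 2005.

Golovin, Daniel and Krause, Andreas. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42:427–486, 2011.

Guillory, Andrew and Bilmes, Jeff. Average-case active learning with costs. arXiv:0905.2997, 2009.

Harris, Blake and Nagarajan, Viswanath. Lower bound on the greedy approximation ratio for adaptive submodular cover. arXiv:2405.14995, 2024.

Kosaraju, S. Rao, Przytycka, Teresa, and Borgstrom, Ryan. On an optimal split tree problem. In *Workshop on Algorithms and Data Structures*, 1999.

Li, Ray, Liang, Percy, and Mussmann, Stephen. A tight analysis of greedy yields subexponential time approximation for uniform decision tree. arXiv:1906.11385, 2019.

Nan, Feng and Saligrama, Venkatesh. Comments on the proof of adaptive submodular function minimization. arXiv:1705.03771, 2017.

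Szyfelbein, Michał. Simpler logarithmic approximation algorithms for the optimal decision tree and adaptive set cover. arXiv:2604.12036, 2026.

Wen, Zheng, Kveton, Branislav, Eriksson, Brian, and Bhamidipati, Sandilya. Sequential Bayesian search. In *Proceedings of the 30th International Conference on Machine Learning*, PMLR 28(2):226–234, 2013.
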